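\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Up}{\mathbb{U}_+}
\newcommand{\F}{\mathbb{F}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\rank}{rank}

\title{Inapproximability, exact penalties and an approximation scheme\\ for sparse and low-rank matrix recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares over $m\times n$ matrices of rank at most $r$ with at most $s$ nonzero entries. Let $N=\max\{m,n\}$. Even for the identity measurement operator and data of norm at most one, it is NP-hard to distinguish an optimal residual of at most $2^{-N^\gamma}$ from one of at least $N^{-C}$, for some constants $\gamma,C>0$. This holds for every fixed $r\ge3$ over real matrices and over real or complex positive semidefinite matrices, and for every fixed $r\ge10$ over nonnegative matrices. It persists if $s^{1-\eta}$ extra nonzero entries are allowed, for any fixed $\eta\in(0,1)$. Consequently, at these ranks and unless $\mathrm P=\mathrm{NP}$, no polynomial-time computable H\"older penalty is exact for the two constraints together with a parameter at most $2^{N^{\gamma/2}}$. A fixed fraction of extra nonzero entries removes the obstruction for real and for positive semidefinite matrices. For the identity operator and fixed $r,\varepsilon,\delta$, we compute in polynomial time a matrix of rank at most $r$ with at most $(1+\delta)s$ nonzero entries whose loss is at most $1+\varepsilon$ times the optimum. For an injective operator, the factor is multiplied by the squared condition number. The scheme rests on a block structure theorem for sparse low-rank matrices.
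\end{abstract}

\noindent\textbf{Keywords:} Matrix recovery, Rank constraint, Cardinality constraint, Exact penalty, Hardness of approximation, Approximation scheme

\section{Introduction}

Matrices that are both sparse and of low rank arise in covariance estimation, network analysis and sparse phase retrieval \cite{Richard,Oymak}. Ding, Song and Yu \cite{DSY} model their recovery by
\begin{equation}\label{eq:model}
\min_{U\in\Up}\ \ell(U)=\tfrac12\|\mathcal A(U)-b\|^2\qquad\text{s.t.}\quad \rank(U)\le r,\quad \|U\|_0\le s,
\end{equation}
where $\mathcal A$ is linear and $\|U\|_0$ counts nonzero entries. In their work, $\Up$ is the nonnegative cone $\R_+^{m\times n}$ or one of the positive semidefinite cones $\mathbb S_+^n$ and $\mathbb H_+^n$. We also allow $\Up=\R^{m\times n}$, as in \cite{LPT}. Let $\F(r,s)$ be the feasible set. When $\mathcal A$ is the identity, \eqref{eq:model} is the projection problem
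\begin{equation}\label{eq:proj}
d_{r,s}(M)=\min_{U\in\F(r,s)}\|U-M\|_F .
\end{equation}

The usual convex relaxation combines the nuclear norm with the $l_1$-norm \cite{Richard}. Its solutions need not satisfy either constraint. Moreover, Oymak et al.\ \cite{Oymak} showed that such combinations need about as many measurements as the better norm alone. Nonconvex methods treat the constraints directly, by penalty decomposition \cite{LZ} or by successive difference-of-convex (DC) approximation \cite{LPT,DSY}. Their guarantees concern feasibility or stationarity of accumulation points, and do not bound the distance from the optimal value.

Exact penalization is an attractive alternative. The two constraints say that the DC functions
\begin{equation}\label{eq:dc}
\|U\|_*-\|U\|_{*(r)}\qquad\text{and}\qquad \|U\|_1-\|U\|_{(s)}
\end{equation}
vanish, where the subtracted terms sum the $r$ largest singular values and the $s$ largest moduli of entries. Each function alone is an exact penalty under suitable conditions \cite{BiPan,GTT,YG}. Ding, Song and Yu remark, without proof, that exactness for both together may be impossible. For this reason they smooth one constraint and penalize the other. In their experiments, all tested methods sometimes exceed the cardinality budget, already at rank three. This leads to two questions. Could some other computable penalty be exact? How far must the budget be exceeded before a global guarantee becomes possible?

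The closest approximation results concern other notions of sparsity. If the numbers of nonzero rows and columns are limited, Foucart et al.\ \cite{FGJR} approximate the projection within a constant factor and meet both budgets exactly. For sums of $r$ rank-one matrices with sparse factors, Woodruff and Yasuda \cite{WY} prove NP-hardness of a $(1+n^{-2})$-approximation. They also give $(1+\varepsilon)$-approximations that enlarge the row and column budgets by a factor $O(r/\varepsilon)$. For the entrywise constraint in \eqref{eq:model}, we know of no earlier approximation guarantee and no hardness result with a large gap.

We first show that the entrywise model is much harder than the row and column model. Let $N=\max\{m,n\}$. For every fixed $r\ge3$ ($r\ge10$ for nonnegative matrices) and $\|M\|_F\le1$, it is NP-hard to distinguish $d_{r,s}(M)\le2^{-N^\gamma}$ from $d_{r,s}(M)\ge N^{-C}$. Allowing $s^{1-\eta}$ extra nonzero entries does not help (Theorem~\ref{thm:hard}). This answers the first question. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time computable H\"older penalty is exact at these ranks with a parameter at most $2^{N^{\gamma/2}}$ (Theorem~\ref{thm:pen}). The proof uses a rigid point--line configuration in the tradition of von Staudt and Mn\"ev \cite{Mnev}. It is known that such configurations can force extremely small quantities \cite{GPS}, and that completing a zero pattern to rank three is NP-hard \cite{Peeters}. The new difficulty is that the input $M$ must reveal a solution to exponential accuracy without revealing which entries vanish. We hide a graph cut below that accuracy.

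We then show that any fixed fraction of extra nonzero entries suffices for real and for positive semidefinite matrices. For fixed $r,\varepsilon,\delta$, a polynomial-time algorithm finds $U\in\F(r,(1+\delta)s)$ with $\|U-M\|_F^2\le(1+\varepsilon)d_{r,s}(M)^2$ (Theorem~\ref{thm:ptas}). The rank is not increased. Thus, at fixed rank $r\ge3$, an excess of $\delta s$ admits an approximation scheme, whereas an excess of $s^{1-\eta}$ admits no polynomial approximation factor unless $\mathrm P=\mathrm{NP}$. The scheme extends to \eqref{eq:model} under the isometry assumption of \cite{DSY}, with a factor that depends on the isometry constant (Corollary~\ref{cor:rip}).

The main ingredient of the scheme is that every sparse low-rank matrix is, up to $\delta s$ positions, supported on a block pattern with a bounded number of parts (Proposition~\ref{prop:block}). Regularity lemmas for semialgebraic graphs \cite{FPS} give a similar statement with error $\delta mn$, which is of no use when $s\ll mn$. We obtain the relative error by combining a sparse basis, as in \cite{GRW}, with the sampling argument of \cite{GW}. The algorithm also borrows dimension reduction from \cite{CEMMP}, list trimming from \cite{IK}, normalization by a well-conditioned basis from \cite{BLS}, and the use of polynomial system solvers from \cite{RSW}. Its exponent is large, and we present it as a complexity result rather than a numerical method.

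\subsection{Notations and preliminaries}

We write $\mathbb U$ for the real linear span of $\Up$ and $[K]=\{1,\dots,K\}$. The norms $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ are the Frobenius, spectral and entrywise maximum norms. The symbols $U^*$ and $U^+$ denote the conjugate transpose and the pseudoinverse. The submatrix with rows $I$ and columns $J$ is $U_{IJ}$, and $U_I$ consists of the rows $I$. Partitions are ordered and may have empty parts. A complex matrix is rational if its real and imaginary parts are. Running times are measured in the bit length of the input. Put
\[
r_0=10\ \text{ if }\Up=\R_+^{m\times n},\qquad r_0=3\ \text{ otherwise.}
\]
We use three known results.
\begin{itemize}
\item[(F1)] Given a graph with three terminal vertices and an integer $\kappa$, it is NP-hard to decide whether deleting at most $\kappa$ edges can separate the terminals pairwise \cite{DJPSY}.
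\item[(F2)] Fix $\Lambda\ge1$. Given an integer matrix $H$, an integer vector $h$ and an integer $\kappa\ge1$, it is NP-hard to distinguish $\min_z\|Hz+h\|_0\le\kappa$ from $\min_z\|Hz+h\|_0>\Lambda\kappa$, where $z$ is real \cite{ABSS}.
\item[(F3)] Consider a polynomial minimization problem with rational coefficients in which the degrees and the numbers of variables and constraints are bounded. If the minimum is attained, then it and a minimizer can be computed in polynomial time as real algebraic numbers \cite[Section 14.2]{BPR}.
\end{itemize}

\section{Inapproximability of sparse and low-rank matrix recovery}

Fix an instance $G=(\mathcal V,\mathcal E)$, $\kappa\le|\mathcal E|$, of the problem in (F1). By adding isolated vertices, we may assume that $\nu=|\mathcal V|$ exceeds any given constant. We number the vertices $\nu,\dots,2\nu-1$ so that the terminals are $\nu,\nu+1,\nu+2$.

\subsection{A rigid configuration}

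For $j\ge0$, set $y_j=\frac13\bigl(1-(-\frac12)^j\bigr)$ and $x_j=j+y_j$. The $y_j$ are distinct, $|y_u-y_v|\le2^{-\nu}$ for $u,v\in\mathcal V$, and
\begin{equation}\label{eq:rec}
x_0=0,\qquad 2x_j+x_{j-1}=3j\quad(j\ge1).
\end{equation}
Define
\[
\mathcal S=\{0,1,\dots,6\nu\}\cup\{x_j:1\le j<2\nu\}\cup\{2x_j:1\le j\le\nu+2\}.
\]
We have $x_1=\frac32$. For $j\ge2$, the fractional parts of $x_j$ and $2x_j$ lie in $[\frac14,\frac38]$ and $[\frac12,\frac34]$, respectively, and their integer parts are $j$ and $2j$. Hence distinct elements of $\mathcal S$ differ by at least $\frac18$.

Our matrices have one column for each of the \emph{lines} $V_c,H_c,D_c$ ($c\in\mathcal S$) and $L_\infty$. The rows are three \emph{ideal points} $o_V,o_H,o_D$ and the following \emph{finite points}, each named by a triple in $\mathcal S^3$:
\begin{itemize}
\item the triples $(a,b,a+b)$, where $(a,b)$ is one of
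\begin{equation}\label{eq:anchors}
(c,0),\ (0,c)\ \ (c\in\mathcal S),\qquad (i,1)\ \ (0\le i<6\nu),\qquad (x_j,x_j),\ (2x_j,x_{j-1})\ \ (1\le j\le\nu+2);
\end{equation}
\item the triple $(x_u,v-u,x_v)$ for each edge $uv$ with $u<v$.
\end{itemize}
The last rows are the \emph{edge rows}. All other rows are \emph{anchors}. Let $p_0$ be the anchor $(0,0,0)$.

Let $T$ be the following set of positions. The finite point $(a,b,c)$ is paired with $V_a$, $H_b$ and $D_c$. For $F\in\{V,H,D\}$, the ideal point $o_F$ is paired with $L_\infty$ and with every $F_c$. A row of a matrix is \emph{intact} if it vanishes at all its positions in $T$.

A \emph{labeling} is a map $\phi:\mathcal V\to\mathcal V$ that fixes the terminals. It \emph{cuts} the edge $uv$ if $\phi(u)\ne\phi(v)$. Define $f_\phi(x_v)=v+y_{\phi(v)}$ for $v\in\mathcal V$, and $f_\phi(c)=c$ for the other $c\in\mathcal S$. We assign vectors in $\R^3$ by
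\begin{gather*}
V_c=(1,0,-f_\phi(c)),\quad H_c=(0,1,-f_\phi(c)),\quad D_c=(1,1,-f_\phi(c)),\quad L_\infty=(0,0,1),\\
o_V=(0,1,0),\quad o_H=(1,0,0),\quad o_D=(1,-1,0).
\end{gather*}
The anchor $(a,b,a+b)$ receives $(f_\phi(a),f_\phi(b),1)$. The edge $uv$ receives
\[
\bigl(u+\max\{y_{\phi(u)},y_{\phi(v)}\},\ v-u,\ 1\bigr).
\]
Let $M^\phi$ be the matrix of inner products of points and lines. It has rank at most three.

\begin{lemma}\label{lem:config}
Let $\phi$ and $\psi$ be labelings.
\begin{itemize}
\item[$(1)$] $\|M^\phi\|_{\max}\le7\nu$ and $\|M^\phi-M^\psi\|_{\max}\le2^{2-\nu}$. Every entry of $M^\phi$ outside $T$ has modulus at least $\frac1{16}$.
\item[$(2)$] On $T$, the matrix $M^\phi$ has one positive entry in the row of each edge cut by $\phi$, and is otherwise zero.
\end{itemize}
\end{lemma}

\begin{proof}
Every pair in \eqref{eq:anchors} satisfies $f_\phi(a)+f_\phi(b)=f_\phi(a+b)$. Indeed, either $a$ or $b$ is zero, or $f_\phi$ fixes all three values. So the anchors are intact. The three entries in $T$ of the edge $uv$ are $\mu-y_{\phi(u)}$, $0$ and $\mu-y_{\phi(v)}$, where $\mu=\max\{y_{\phi(u)},y_{\phi(v)}\}$. This proves (2).

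The entries of the finite point $(a,b,c)$ in the columns $V_{c'},H_{c'},D_{c'}$ are within $2^{1-\nu}$ of $a-c'$, $b-c'$, $c-c'$, respectively. All remaining entries belong to $\{0,\pm1\}$, do not depend on $\phi$, and vanish exactly on $T$. Now (1) follows from the separation of $\mathcal S$.
\end{proof}

The next lemma uses only the zero pattern. It therefore detects differences that are far too small to be seen in the norm.

\begin{lemma}\label{lem:rigid}
Let $U$ be a complex matrix of rank at most three, indexed by the points and lines. Suppose that $U$ has no zero outside $T$ and that all anchors are intact. Then the edges whose rows are not intact separate the terminals.
\end{lemma}

\begin{proof}
Factor $U$ so that its rows are vectors in $\mathbb C^3$ and its columns are linear forms. The rows $o_H,o_V,p_0$ and the columns $V_0,H_0,L_\infty$ give a nonsingular diagonal submatrix. Take $o_H,o_V,p_0$ as the coordinate basis. Then $V_0,H_0,L_\infty$ are nonzero multiples of the coordinate forms, so $o_D=(\alpha,\beta,0)$ with $\alpha\beta\ne0$. After rescaling a coordinate, $o_D$ is a multiple of $(1,-1,0)$.

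Rescaling rows and columns preserves the zero pattern. The zero patterns of the three ideal rows therefore let us write
\[
V_c=(1,0,-f_V(c)),\qquad H_c=(0,1,-f_H(c)),\qquad D_c=(1,1,-f_D(c)).
\]
The column $L_\infty$ lets us give each finite point the last coordinate $1$. An intact finite point $(a,b,c)$ now yields
\begin{equation}\label{eq:cauchy}
f_V(a)+f_H(b)=f_D(c).
\end{equation}

The point $p_0$ gives $f_V(0)=f_H(0)=0$. The anchors $(c,0,c)$ and $(0,c,c)$ then give $f_V=f_H=f_D=:f$. Also $f(1)\ne0$, because $(p_0,V_1)\notin T$. The other anchors give $f(i)=if(1)$ for the integers $i\in\mathcal S$, and
\[
2f(x_j)+f(x_{j-1})=3jf(1)\qquad(1\le j\le\nu+2).
\]
By \eqref{eq:rec} and induction, $f(x_j)=x_jf(1)$ for $j\le\nu+2$.

Put $\chi(v)=f(x_v)/f(1)-v$ for $v\in\mathcal V$. On the terminals, $\chi$ takes the distinct values $y_\nu,y_{\nu+1},y_{\nu+2}$. By \eqref{eq:cauchy}, an intact edge $uv$ has $\chi(u)=\chi(v)$. Hence no path of intact edges joins two terminals.
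\end{proof}

We need the same properties at higher ranks and for nonnegative matrices.

\begin{proposition}\label{prop:family}
Let $\Up$ be $\R^{m\times n}$ or $\R^{m\times n}_+$, and fix $r\ge r_0$. There are rational matrices $B^\phi\in\Up$, computable in polynomial time, a set of positions $T$, and a number $\Delta=\nu^{-O(1)}<\frac1{16}$ with the following properties. The rows consist of anchors and one row per edge.
\begin{itemize}
\item[$(1)$] $\rank(B^\phi)\le r$, $\|B^\phi\|_{\max}\le\nu^{O(1)}$ and $\|B^\phi-B^\psi\|_{\max}\le2^{2-\nu}$. The entries outside $T$ have modulus at least $\frac1{16}$.
\item[$(2)$] On $T$, the matrix $B^\phi$ has one nonzero entry in the row of each edge cut by $\phi$, and is otherwise zero.
\item[$(3)$] Let $U$ be a complex matrix with $\rank(U)\le r$, $\|U-B^{\id}\|_{\max}\le\Delta$ and all anchors intact. Then the edges whose rows are not intact separate the terminals.
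\end{itemize}
\end{proposition}

\begin{proof}
For real matrices and $r=3$, take $B^\phi=M^\phi$ and $\Delta=\frac1{32}$, and apply Lemmas~\ref{lem:config} and~\ref{lem:rigid}. The nonnegative case with $r=10$ is treated in Appendix~\ref{app:nonneg}.

For $r>r_0$, take the direct sum with the identity of order $r-r_0$. Add the new zero positions to $T$, and declare the new rows to be anchors. In (3), each new row of $U$ is nonzero only on the diagonal. So the old block of $U$ has rank at most $r_0$, and the case $r=r_0$ applies.
\end{proof}

\subsection{The hardness gap}

\begin{theorem}\label{thm:hard}
Let $\Up$ be $\R^{m\times n}$, $\mathbb S^n_+$, $\mathbb H^n_+$ or $\R_+^{m\times n}$. Fix $r\ge r_0$ and $\eta\in(0,1)$. There are constants $\gamma\in(0,1)$ and $C>0$ with the following property. Given an integer $s$ and a rational $M\in\Up$ with $\rank(M)\le r$ and $\|M\|_F\le1$, it is NP-hard to distinguish between
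\[
\mathrm{(I)}\quad d_{r,s}(M)\le2^{-N^\gamma}\qquad\text{and}\qquad \mathrm{(II)}\quad d_{r,\,s+s^{1-\eta}}(M)\ge N^{-C}.
\]
\end{theorem}

\begin{proof}
Take the matrices of Proposition~\ref{prop:family}, using the real family in the two semidefinite cases. For an integer $R$ chosen below, repeat each column and each edge row $R$ times, and each anchor $(\kappa+1)R$ times. Denote the resulting matrices and positions by $\tilde B^\phi$ and $\tilde T$.

\emph{Decoding a cut.} Suppose that $\rank(U)\le r$, that $\|U-\tilde B^{\id}\|_{\max}\le\Delta$, and that $U$ has fewer than $(\kappa+1)R^2$ nonzero entries on $\tilde T$. We claim that at most $\kappa$ edges separate the terminals.

Select one copy of each column uniformly at random. The expected number of nonzero entries on $\tilde T$ in the selected columns is less than $(\kappa+1)R$. Fix a selection for which this number is less than $(\kappa+1)R$. On these columns, every anchor has an intact copy, and at most $\kappa$ edges have no intact copy. Select one copy of each row, intact whenever possible. Proposition~\ref{prop:family}(3) proves the claim.

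\emph{Rectangular matrices.} Let $M=\tilde B^{\id}$, and let $s$ be $\kappa R^2$ plus the number of positions outside $\tilde T$. If $N_0$ is the larger dimension of $M$ when $R=1$, then $s\le N_0^2R^2$. So the choice $R=N_0^{\lceil1/\eta\rceil}$ ensures
\begin{equation}\label{eq:slack}
s^{1-\eta}<R^2 .
\end{equation}

If at most $\kappa$ edges separate the terminals, some labeling $\phi$ cuts at most $\kappa$ edges. Then $\tilde B^\phi\in\F(r,s)$, and $d_{r,s}(M)\le\nu^{O(1)}2^{-\nu}$. Conversely, let $U\in\F(r,s+s^{1-\eta})$ satisfy $\|U-M\|_F\le\Delta$. Then $U$ has no zero outside $\tilde T$. By \eqref{eq:slack}, it has fewer than $(\kappa+1)R^2$ nonzero entries on $\tilde T$, and the claim gives a cut with at most $\kappa$ edges.

\emph{Semidefinite matrices.} Write $\tilde B^\phi=XY^{\top}$. The rows of $X$ are the point vectors padded with zeros, together with the unit vectors $e_4,\dots,e_r$, all with repetitions. The rows of $Y$ are formed in the same way from the lines. The vectors
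\[
w=(2,1,1,\dots,1),\qquad w'=(1,1,-r,1,\dots,1)
\]
in $\R^r$ are orthogonal. By inspection, every entry of $Xw$ and of $Yw'$ has modulus at least one.

Let $A$ be the symmetric matrix with $Aw=\nu^3w$ and $Aw'=\nu^{-3}w'$ that is the identity on $\{w,w'\}^\perp$. The rational matrix
\[
Q^\phi=\begin{pmatrix}XAX^\top&XY^\top\\ YX^\top&YA^{-1}Y^\top\end{pmatrix}
\]
is the Gram matrix of the rows of $XA^{1/2}$ and $YA^{-1/2}$. So it is positive semidefinite of rank at most $r$. Entrywise,
\[
XAX^\top=\nu^3\,\frac{(Xw)(Xw)^\top}{\|w\|^2}+O(\nu^2),\qquad YA^{-1}Y^\top=\nu^3\,\frac{(Yw')(Yw')^\top}{\|w'\|^2}+O(\nu^2).
\]
Hence all entries of the diagonal blocks have modulus at least one when $\nu$ is large. Changing the labeling moves the entries of $X$ and $Y$ by $O(2^{-\nu})$, so $\|Q^\phi-Q^{\id}\|_{\max}\le\nu^{O(1)}2^{-\nu}$.

Let $M=Q^{\id}$, and let $s$ be $2\kappa R^2$ plus the number of positions outside $\tilde T$ and its transpose. Choose $R$ as before, with $N_0$ now the order of $M$ when $R=1$, so that \eqref{eq:slack} holds. A cut with at most $\kappa$ edges again gives $d_{r,s}(M)\le\nu^{O(1)}2^{-\nu}$. Conversely, let $U\in\F(r,s+s^{1-\eta})$ be within $\Delta$ of $M$. It has fewer than $(2\kappa+1)R^2$ nonzero entries on $\tilde T$ and its transpose. Since $U$ is Hermitian, the claim applies to its upper right block.

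\emph{Scaling.} In every case, $\nu\le N\le\nu^{O(1)}$ and $\|M\|_F\le\nu^{O(1)}$. Divide $M$ by a fixed power of $\nu$ to obtain $\|M\|_F\le1$, and choose $\gamma$ so that $N^\gamma\le\nu/2$. Then positive instances of (F1) satisfy (I), and negative instances satisfy (II) for a suitable $C$.
\end{proof}

\begin{corollary}\label{cor:approx}
In the setting of Theorem~\ref{thm:hard}, fix $\alpha>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for all $s$ and all rational $M\in\Up$ with $\|M\|_F\le1$, a matrix $U\in\F(r,s+s^{1-\eta})$ with
\[
\|U-M\|_F\le2^{N^{\gamma/2}}d_{r,s}(M)^\alpha .
\]
The output may be in any form whose entries can be approximated in polynomial time.
\end{corollary}

\begin{proof}
For large $N$, the error is at most $\frac12N^{-C}$ in case (I) and at least $N^{-C}$ in case (II).
\end{proof}

\begin{remark}\label{rem:two}
For real matrices, rank three is the smallest rank with this gap, unless $\mathrm P=\mathrm{NP}$. Rank one is covered by Theorem~\ref{thm:ptas} below. Let $r=2$, and write $M_{ij}=\langle a_i,b_j\rangle$ with $a_i,b_j$ in the unit disk. Let $Z$ index the $mn-s$ entries of smallest modulus, and let $\rho$ be the largest of these moduli. Then $d_{2,s}(M)\ge\rho$.

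Replace by zero all vectors of norm at most $\rho^{1/3}$. For each remaining pair in $Z$, the lines $\R a_i$ and $b_j^\perp$ form an angle $O(\rho^{1/3})$. In each connected component of the graph of these pairs, rotate all the lines onto one of them. Each vector moves by $O(N\rho^{1/3})$, and all entries in $Z$ become zero. So $d_{2,s}(M)=O(N^2\rho^{1/3})$, and $\rho$ distinguishes (I) from (II).
\end{remark}

\subsection{Exact penalty property}

\begin{definition}\label{def:pen}
Fix $r$. A \emph{tractable H\"older penalty} is a family of functions $P=P_{m,n,s}:\Up\to[0,\infty)$ with two properties.
\begin{itemize}
\item[(a)] Given $s$, a rational $U$ and an integer $k$, one can compute $P(U)$ within $2^{-k}$ in time polynomial in $k$ and the input length.
\item[(b)] For some constants $\alpha,\beta>0$, we have $P(U)\le\beta N^\beta d_{r,s}(U)^\alpha$ whenever $\|U\|_F\le1$.
\end{itemize}
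\end{definition}

Property (b) holds if $P$ vanishes on $\F(r,s)$ and is H\"older continuous on the unit ball with a polynomially bounded constant. The class contains the sum of the two functions in \eqref{eq:dc}. It also contains sums of fixed positive rational powers of these functions and of the distances to the two constraint sets. In particular, it contains the mixtures of a Moreau envelope and a DC term on which \cite{DSY} is based.

\begin{theorem}\label{thm:pen}
Let $\Up$, $r$ and $\gamma$ be as in Theorem~\ref{thm:hard}, and let $P$ be a tractable H\"older penalty. Unless $\mathrm P=\mathrm{NP}$, for infinitely many $N$ there are $s$ and $M\in\Up$ with $\|M\|_F\le1$ such that
\[
\inf_{U\in\Up}\Bigl\{\tfrac12\|U-M\|_F^2+cP(U)\Bigr\}<\tfrac12\min_{U\in\F(r,s)}\tfrac12\|U-M\|_F^2\qquad\text{for all }0<c\le2^{N^{\gamma/2}}.
\]
\end{theorem}

\begin{proof}
The left side is nondecreasing in $c$. If the conclusion fails, then for all large $N$ the reverse inequality holds for every $s$ and $M$ at $c=2^{N^{\gamma/2}}$. Testing it at $U=M$ gives $cP(M)\ge\frac14d_{r,s}(M)^2$. Thus
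\[
P(M)\ge\tfrac14N^{-2C}2^{-N^{\gamma/2}}\ \text{ in case (II)},\qquad P(M)\le\beta N^\beta2^{-\alpha N^\gamma}\ \text{ in case (I)}.
\]
For large $N$, computing $P(M)$ within $2^{-N}$ distinguishes the two cases.
\end{proof}

This does not conflict with the exact penalty theorem of \cite{DSY}, which keeps the smoothing parameter fixed and compares with the smoothed problem. It shows that smoothing and penalty parameters of polynomial size cannot, in the worst case, recover the optimal value of \eqref{eq:model}.

\section{An approximation scheme with relaxed cardinality}

In this section, $\Up$ is $\R^{m\times n}$, $\mathbb S_+^n$ or $\mathbb H_+^n$. We show that a bounded number of blocks describes the support of a solution. We then enumerate enough block patterns to find a nearly optimal one.

\subsection{Block structure of sparse and low-rank matrices}

\begin{proposition}\label{prop:block}
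For $r\ge1$ and $\delta\in(0,1]$, put
\[
h=\lceil r^2/\delta\rceil,\qquad K_1=r(h+1)^r+1,\qquad K=(r+1)^2K_1^{2r}.
\]
Every real or complex matrix $U$ of rank at most $r$ has a row partition $(I_1,\dots,I_K)$ and a column partition $(J_1,\dots,J_K)$ such that
\begin{equation}\label{eq:area}
\sum_{(a,b):\,U_{I_aJ_b}\ne0}|I_a||J_b|\le(1+\delta)\|U\|_0 .
\end{equation}
If $U$ is square, the two partitions can be taken equal. If $r=1$, the conclusion holds with $\delta=0$ and $K=4$.
\end{proposition}

\begin{proof}
For $r=1$, separate the zero rows and the zero columns from the others, and take the common refinement if $U$ is square. We now treat general $r$.

\emph{A sparse basis.} Let $d_j$ be the number of nonzero entries in column $j$. Scan the columns in nondecreasing order of $d_j$, and greedily select a basis $j_1,\dots,j_q$ of the column space, where $q\le r$. Let $\Omega_l$ be the union of the supports of the columns $j_1,\dots,j_l$.

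The \emph{level} of a nonzero column $j$ is the least $l$ such that it lies in the span of these $l$ columns. Its support is then contained in $\Omega_l$. The greedy rule gives $d_j\ge d_{j_l}$, and therefore
\begin{equation}\label{eq:dense}
|\Omega_l|\le l\,d_{j_l}\le r\,d_j .
\end{equation}

\emph{Sampling.} For each $l$, draw $h$ indices independently and uniformly from $\Omega_l$. For a column $j$ of level $l$, let $F_j$ be the span of those rows $U_i$ drawn at level $l$ that satisfy $U_{ij}=0$. Put
\[
S_j=\{i\in\Omega_l:U_i\notin F_j\},
\]
and put $S_j=\emptyset$ for a zero column. Every vector in $F_j$ vanishes at position $j$. So $S_j$ contains the support of column $j$.

To bound the excess, add one more independent draw from $\Omega_l$. Call one of the $h+1$ draws \emph{essential} if its row vanishes at $j$ and is not in the span of the other drawn rows that vanish at $j$. Essential rows are linearly independent, so there are at most $r$ of them. By symmetry, the added draw is essential with probability at most $r/(h+1)$. It is essential exactly when it falls on an index $i\in S_j$ with $U_{ij}=0$. By \eqref{eq:dense},
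\[
\mathbb E|S_j|\le d_j+\frac{r|\Omega_l|}{h+1}\le(1+\delta)d_j .
\]
Fix draws for which $\sum_j|S_j|\le(1+\delta)\|U\|_0$.

\emph{Counting parts.} Each $F_j$ is spanned by at most $r$ rows drawn at its level. So there are fewer than $K_1$ pairs $(l,F_j)$, and at most $K_1$ different sets $S_j$. Partition the columns according to $S_j$. Partition the rows according to which of these sets contain them.

The class of row $i$ is determined by two data. The first is the least $l$ with $i\in\Omega_l$, if there is one. The second is the intersection of the row space with all the $F_j$ that contain $U_i$. The row space has dimension at most $r$, so at most $r$ of the $F_j$ are needed to form this intersection. There are thus at most $(r+1)K_1^r$ row classes.

If $U_{I_aJ_b}\ne0$, then $I_a\subseteq S_j$ for every $j\in J_b$. This proves \eqref{eq:area}. In the square case, the common refinement has at most $K$ parts and does not increase the left side of \eqref{eq:area}.
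\end{proof}

\subsection{Two reduction lemmas}

There are exponentially many partitions. The next lemma reduces them to a polynomial list when the rows lie in a space of bounded dimension. For a matrix $X$, write $\Gamma_X(I)=X_I^*X_I$.

\begin{lemma}\label{lem:list}
Fix $k$, $K$ and a rational $\theta\in(0,1]$. Given a rational $m\times k$ matrix $X$, one can compute in polynomial time a list $\mathcal L(X)$ of partitions of $[m]$ into $K$ parts with the following property. For every partition $(I_a)$ into $K$ parts, some $(I_a')\in\mathcal L(X)$ satisfies
\[
|I'_a|=|I_a|,\qquad \Gamma_X(I_a')\preceq(1+\theta)\Gamma_X(I_a)\qquad(a\in[K]).
\]
The list has at most $(2mk/\theta)^{O(Kk^2)}$ members.
\end{lemma}

\begin{proof}
Let $\zeta=\theta/(2m)$. Say that $(I'_a)$ \emph{covers} $(I_a)$ if the displayed relations hold with $\zeta$ in place of $\theta$. This can be tested in polynomial time.

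Start with the list $\mathcal L_0$ containing the partition of the empty set. To form $\mathcal L_t$, extend each member of $\mathcal L_{t-1}$ by placing $t$ in each of the $K$ parts in turn. Scan these extensions, and keep one only if no extension already kept covers it. By induction, $\mathcal L_t$ has the required property for partitions of $[t]$, with factor $(1+\zeta)^t$. Since $(1+\zeta)^m\le1+\theta$, we can take $\mathcal L(X)=\mathcal L_m$.

It remains to bound the lists. For $I\subseteq[m]$, choose $B\subseteq I$ indexing a basis of maximal volume of the row space of $X_I$. By Cramer's rule, $X_I=C_IX_B$, where the entries of $C_I$ have modulus at most one. Also, $C_I$ contains an identity submatrix. Hence
\[
\Gamma_X(I)=X_B^*E_IX_B,\qquad E_I:=C_I^*C_I\succeq\mathrm{Id},\qquad \|E_I\|_{\max}\le m .
\]
The \emph{signature} of $I$ consists of $|I|$, $B$, and the real and imaginary parts of $E_I$ rounded down to multiples of $\zeta/(2k)$. There are $(2mk/\theta)^{O(k^2)}$ signatures. If $I$ and $I'$ have the same signature, then $\|E_I-E_{I'}\|_2\le\zeta$, so $E_{I'}\preceq(1+\zeta)E_I$. Thus two partitions with the same $K$ signatures cover each other, and at most one of them is kept.
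\end{proof}

The second lemma brings the data into bounded dimension. We write $d=d_{r,s}(M)$.

\begin{lemma}\label{lem:reduce}
Fix $r$ and a rational $\theta\in(0,\frac12]$, and let $k=r+\lceil4r/\theta^2\rceil$. Given a rational $M$, one can compute in polynomial time a rational $M'$ of rank at most $k$ with the following property. If $U^\star\in\F(r,s)$ attains $d$, if $\rank(U)\le r$, and if
\[
\|U-M'\|_F\le(1+\theta)\|U^\star-M'\|_F,
\]
then $\|U-M\|_F^2\le(1+20\theta)d^2$.
\end{lemma}

\begin{proof}
If $\rank(M)\le k$, take $M'=M$. Otherwise $\sigma_{k+1}(M)\ge2^{-\mathrm{poly}}$ in terms of the input length. A polynomial-precision approximation of a dominant $k$-dimensional left singular subspace then gives a rational orthogonal projector $\Pi$ of rank $k$ with $\|M-\Pi M\|_2\le2\sigma_{k+1}(M)$. Put $M'=\Pi M$ and $E=M-M'$. Since $(k+1-r)\sigma_{k+1}(M)^2\le d^2$, we have $\|E\|_2\le\theta d/\sqrt r$.

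We have $\langle E,M'\rangle=0$. For any $V$ of rank at most $r$,
\[
|\langle E,V\rangle|=|\langle E,(\mathrm{Id}-\Pi)V\rangle|\le\sqrt r\,\|E\|_2\,\|(\mathrm{Id}-\Pi)(V-M')\|_F\le\theta d\,\|V-M'\|_F .
\]
Consequently,
\begin{equation}\label{eq:pyth}
\bigl|\,\|V-M\|_F^2-\|E\|_F^2-\|V-M'\|_F^2\,\bigr|\le2\theta d\,\|V-M'\|_F .
\end{equation}
Let $a=\|U^\star-M'\|_F$. Taking $V=U^\star$ gives $\|E\|_F^2+a^2\le d^2+2\theta da$, and hence $a\le2d$. Taking $V=U$ then gives
\[
\|U-M\|_F^2\le d^2+2\theta da+(2\theta+\theta^2)a^2+2\theta(1+\theta)da\le(1+20\theta)d^2 .\qedhere
\]
\end{proof}

\subsection{The algorithm and its analysis}

Write $M'=XWY^*$ with rational factors, where $X$ and $Y$ have $2k$ columns. In the semidefinite cases, we take $Y=X$, with columns spanning the ranges of both $M'$ and $M'^*$.

Given partitions $(I_a),(J_b)$ and $2k\times r$ matrices $A_a,B_b$, define $U$ by
\begin{equation}\label{eq:ansatz}
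U_{I_aJ_b}=X_{I_a}A_aB_b^*Y_{J_b}^*\qquad(a,b\in[K]).
\end{equation}
The variables are complex for $\mathbb H^n_+$ and real otherwise. In the semidefinite cases, we always require $J_a=I_a$ and $B_a=A_a$. Then $U\in\Up$ and $\rank(U)\le r$. With $D_{ab}=W-A_aB_b^*$, we have
\begin{equation}\label{eq:obj}
\|U-M'\|_F^2=\sum_{a,b}\operatorname{tr}\bigl(\Gamma_X(I_a)\,D_{ab}\,\Gamma_Y(J_b)\,D_{ab}^*\bigr).
\end{equation}
Each term is nondecreasing in each of the two Gram matrices, in the semidefinite order. This is why Lemma~\ref{lem:list} gives a relative error, however small the optimum is.

\begin{algorithm}[An approximation scheme for \eqref{eq:proj}]\label{alg}\leavevmode
\begin{description}
\item[Step 0] Set $\theta=\varepsilon/20$. Take $K$ from Proposition~\ref{prop:block} and $k$ from Lemma~\ref{lem:reduce}.
\item[Step 1] Compute $M'=XWY^*$ and the lists $\mathcal L(X)$ and $\mathcal L(Y)$.
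\item[Step 2] Enumerate all $(I_a)\in\mathcal L(X)$, $(J_b)\in\mathcal L(Y)$ and $Z\subseteq[K]^2$ such that
\[
\sum_{(a,b)\notin Z}|I_a||J_b|\le(1+\delta)s .
\]
For each choice, minimize \eqref{eq:obj} subject to $A_aB_b^*=0$ for all $(a,b)\in Z$.
\item[Step 3] Return the matrix \eqref{eq:ansatz} with the smallest value found.
\end{description}
\end{algorithm}

\begin{theorem}\label{thm:ptas}
Let $\Up$ be $\R^{m\times n}$, $\mathbb S_+^n$ or $\mathbb H_+^n$. Fix $r\ge1$ and rational $\varepsilon,\delta\in(0,1]$. Given $s$ and a rational $M\in\mathbb U$, Algorithm~\ref{alg} runs in polynomial time. It returns a matrix $U\in\F(r,(1+\delta)s)$ with algebraic entries such that
\[
\|U-M\|_F^2\le(1+\varepsilon)\,d_{r,s}(M)^2 .
\]
For $r=1$, the same holds with $\delta=0$.
\end{theorem}

\begin{proof}
Every candidate vanishes on the blocks in $Z$, so it belongs to $\F(r,(1+\delta)s)$.

Fix two partitions and $Z$. Let $\Pi_a$ and $\Pi'_b$ be the orthogonal projectors onto the ranges of $X_{I_a}$ and $Y_{J_b}$. Suppose that $V\in\Up$ has rank at most $r$ and vanishes on the blocks in $Z$. Write $V=ST^*$ with $r$ columns in each factor, and with $T=S$ in the semidefinite cases. Set
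\[
A_a=X_{I_a}^+S_{I_a},\qquad B_b=Y_{J_b}^+T_{J_b}.
\]
Then $A_aB_b^*=0$ for $(a,b)\in Z$, and \eqref{eq:ansatz} produces the matrix $\hat V$ with blocks $\Pi_aV_{I_aJ_b}\Pi_b'$. Since $M'_{I_aJ_b}=\Pi_aM'_{I_aJ_b}\Pi_b'$, we obtain
\begin{equation}\label{eq:project}
\|\hat V-M'\|_F\le\|V-M'\|_F .
\end{equation}

This construction also shows that the matrices available in a subproblem are exactly those $V$ with $\hat V=V$. They form a nonempty closed set, so the minimum in Step~2 is attained. Each subproblem has degree four and a bounded number of variables and constraints. By (F3) and Lemma~\ref{lem:list}, the total running time is polynomial.

Now let $U^\star$ attain $d_{r,s}(M)$. Take its partitions from Proposition~\ref{prop:block}, and let $Z$ index its zero blocks. The construction above gives matrices $A_a,B_b$ for which \eqref{eq:obj} is at most $\|U^\star-M'\|_F^2$, by \eqref{eq:project}. Keep these matrices and $Z$, and replace the partitions by the listed ones from Lemma~\ref{lem:list}. In the semidefinite cases, use the same listed partition on both sides.

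The sizes of the parts are unchanged, so this choice occurs in Step~2. The value of \eqref{eq:obj} grows by a factor of at most $(1+\theta)^2$. Hence the output satisfies $\|U-M'\|_F\le(1+\theta)\|U^\star-M'\|_F$, and Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

The number of subproblems is at most $N^{e}$ up to a constant factor, where $e=(2r/\delta)^{O(r^2)}\varepsilon^{-4}$. We next return to \eqref{eq:model}, under the assumption that \cite{DSY} calls the $d$-RIP.

\begin{corollary}\label{cor:rip}
In the setting of Theorem~\ref{thm:ptas}, let $\mathcal A$ and $b$ be rational. Suppose that, for some $\rho\in[0,1)$,
\[
(1-\rho)\|U\|_F^2\le\|\mathcal A(U)\|^2\le(1+\rho)\|U\|_F^2\qquad\text{for all }U\in\mathbb U .
\]
Then one can compute in polynomial time a matrix $U\in\F(r,(1+\delta)s)$ with
\[
\ell(U)\le(1+\varepsilon)\,\frac{1+\rho}{1-\rho}\,\min_{V\in\F(r,s)}\ell(V).
\]
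\end{corollary}

\begin{proof}
Let $M$ minimize $\ell$ over $\mathbb U$. It is rational and computable in polynomial time. For every $V\in\mathbb U$, we have $\ell(V)=\ell(M)+\frac12\|\mathcal A(V-M)\|^2$. Apply Theorem~\ref{thm:ptas} to $M$ and use the two inequalities for $\mathcal A$.
\end{proof}

\begin{remark}
If $\mathcal A$ is not injective, the scheme can follow any stable decoder, such as $l_1$-norm or nuclear norm minimization. Suppose the decoder returns $M$ with $\|M-\overline U\|_F\le\tau$, where $\overline U\in\F(r,s)$. Then Algorithm~\ref{alg} returns $U\in\F(r,(1+\delta)s)$ with $\|U-\overline U\|_F\le(2+\varepsilon)\tau$.
\end{remark}

Finally, the assumption of fixed rank in Theorem~\ref{thm:ptas} cannot be dropped for real matrices. The proof is in Appendix~\ref{app:rank}.

\begin{proposition}\label{prop:rank}
Let $\Up=\R^{m\times n}$, fix $\Lambda\ge1$, and let $r$ be part of the input. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds $U\in\F(r,\Lambda s)$ with $\|U-M\|_F\le2^Nd_{r,s}(M)$.
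\end{proposition}

\section{Conclusion}

For real and for positive semidefinite matrices of fixed rank at least three, the approximability of the joint projection depends on the slack in the cardinality constraint. With $s^{1-\eta}$ extra nonzero entries, it is NP-hard to tell an exponentially small distance from an inverse polynomial one. With $\delta s$ extra nonzero entries, there is a polynomial-time approximation scheme. The hardness also holds for nonnegative matrices of fixed rank at least ten. Unless $\mathrm P=\mathrm{NP}$, it excludes every tractable H\"older exact penalty whose parameter is at most $2^{N^{\gamma/2}}$.

Several questions remain open. We have no approximation scheme for nonnegative matrices, and we have not optimized the bound ten. At rank two with the exact budget, Remark~\ref{rem:two} excludes our gap but does not give a constant approximation factor. It would also be useful to know whether the exponent of Algorithm~\ref{alg} can be made independent of $\varepsilon$ and $\delta$.

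\appendix

\section{The nonnegative case of Proposition~\ref{prop:family}}\label{app:nonneg}

We add to $M^\phi$ a large nonnegative matrix of rank at most seven that vanishes on $T$. Extra rows and columns then allow us to subtract it again from any nearby matrix of rank at most ten. Lifting planar incidences to faces of polytopes is a familiar idea \cite{RG}. Here the dimension must stay bounded.

\emph{Construction.} Number the elements of $\mathcal S$ by $1,\dots,q$, where $q=O(\nu)$. Identify each line $L\ne L_\infty$ with a pair $(F,i)\in\{V,H,D\}\times[q]$. The functions
\[
g(F,i)=\alpha_F+\beta_Fi+\xi i^2
\]
form a space of dimension seven. Let $\mathbf 1_F$ be the indicator of the family $F$.

If the triple of a finite point $p$ has the numbers $(i_V,i_H,i_D)$, put $g_p(F,i)=(i-i_F)^2$. For $p=o_F$, put $g_p=1-\mathbf 1_F$. Thus $g_p(L)=0$ when $(p,L)\in T$, and $g_p(L)\ge1$ otherwise.

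We add the following functions as new anchors, called \emph{guards}:
\[
\mathbf 1_F,\quad i\mathbf 1_F\quad(F\in\{V,H,D\}),\qquad (i-j)^2,\quad(i-j)(i-j-1)\quad(j\in[q]).
\]
They take nonnegative integer values. The columns are the lines $L\ne L_\infty$, a \emph{shadow} $L^\circ$ of each such line, and the three vectors $c_1=(1,0,0)$, $c_2=(1,1,0)$ and $c_3=(0,0,1)=L_\infty$. With $\lambda=8\nu$, define $B^\phi$ by
\[
\begin{array}{c|ccc}
 & L & L^\circ & c_t\\ \hline
\text{point }p & M^\phi_{pL}+\lambda g_p(L) & \lambda g_p(L) & \langle p,c_t\rangle\\
\text{guard }g & g(L) & g(L) & 0
\end{array}
\]
Its rank is at most $3+7$. It is nonnegative, by Lemma~\ref{lem:config} and inspection of the last block. Keep the positions of $T$ in the first block, and add all zero positions of the other blocks. The latter do not depend on $\phi$. Properties (1) and (2) now follow from Lemma~\ref{lem:config}.

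\emph{Property (3).} Let $U$ have rank at most ten and intact anchors, with $\|U-B^{\id}\|_{\max}\le\Delta=\nu^{-C'}$ for a large constant $C'$. Fix a line $L=(F,j)$ and consider the six guards
\[
\mathbf 1_{F'},\quad i\mathbf 1_{F'}\quad(F'\ne F),\qquad (i-j)^2,\qquad(i-j)(i-j-1).
\]
These functions are linearly independent. So their rows in $B^{\id}$ have a nonzero integer minor of order six, with entries at most $q^2$. This minor is still nonzero in $U$. The six rows of $U$ vanish in the columns $L,L^\circ,c_1,c_2,c_3$. These five columns therefore span a space of dimension at most $10-6=4$.

The columns $L^\circ,c_1,c_2,c_3$ of $U$ are independent, since the rows $\mathbf 1_F,o_D,o_V,p_0$ give a nonsingular triangular submatrix. Hence, for some $\mu_L$, the column $U_{\cdot L}-\mu_LU_{\cdot L^\circ}$ lies in the span of the columns $c_1,c_2,c_3$. The row $\mathbf 1_F$ shows that $\mu_L=1+O(\Delta)$.

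Define a matrix on the original points and lines by
\[
U'_{pL}=U_{pL}-\mu_LU_{pL^\circ},\qquad U'_{pL_\infty}=U_{pc_3}.
\]
It has rank at most three, and $\|U'-M^{\id}\|_{\max}=O(\lambda q^2\Delta)<\frac1{16}$. So it has no zero outside the original set $T$. If $(p,L)\in T$ with $L\ne L_\infty$, both $(p,L)$ and $(p,L^\circ)$ belong to the enlarged set. The positions $(o_F,c_3)$ belong to it as well. Thus a point that is intact in $U$ is intact in $U'$. Lemma~\ref{lem:rigid} completes the proof. \qed

\section{Proof of Proposition~\ref{prop:rank}}\label{app:rank}

Take an instance $H\in\mathbb Z^{p\times q}$, $h\in\mathbb Z^p$, $\kappa$ of (F2) with gap $2\Lambda$. Put $r=q+1$, $R=r(p+2)$ and $s=2\kappa R^2$. For a small rational $t>0$ and $x\in\R^r$, let
\[
\tilde H=(th\ \ H),\qquad M(x)=\begin{pmatrix}\mathrm{Id}_r&x\\ \tilde H&\tilde Hx\end{pmatrix}.
\]
Repeat each of the last $p$ rows, and the last column, $R$ times. The result $\tilde M(x)$ has rank $r$. Our input is $M=\tilde M(te_1)$.

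By Cramer's rule, there is a number $\omega\ge2^N$ of polynomial bit length that bounds the entries of $H$ and $h$ and has two further properties. Every consistent subsystem of $Hz+h=0$ has a solution of norm at most $\omega$. Every inconsistent subsystem has residual at least $1/\omega$ in the maximum norm, for every $z$. Below, $O_\omega$ hides fixed powers of $\omega$.

Suppose that $\|Hz+h\|_0\le\kappa$ for some $z$. We may assume $\|z\|\le\omega$. For $x=(t,t^2z)$, we have $\tilde Hx=t^2(Hz+h)$. Hence
\[
\|\tilde M(x)\|_0\le r+rR+prR+\kappa R^2\le s,\qquad d_{r,s}(M)=O_\omega(t^2).
\]

Conversely, let $U\in\F(r,\Lambda s)$ satisfy $\|U-M\|_F\le\Delta=t\omega^{-C'}$, where $C'$ is a large constant. By averaging over the copies, $U$ has a submatrix
\[
\begin{pmatrix}A&x'\\ H'&w\end{pmatrix}
\]
that is within $\Delta$ of $M(te_1)$ and has $\|w\|_0\le\Lambda s/R^2=2\Lambda\kappa$. The matrix $A$ is invertible and the rank is at most $r$, so $w=H'A^{-1}x'$. Write $A^{-1}x'=(\tau,\xi)$. Then $\tau=t+O_\omega(\Delta)$ and $\xi=O_\omega(\Delta)$, which gives
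\[
w=t\tau h+H\xi+O_\omega(t\Delta).
\]
Thus $z=\xi/(t\tau)$ satisfies all equations with $w_i=0$ up to an error $O_\omega(\Delta/t)<1/\omega$. These equations are therefore consistent, and $\min_z\|Hz+h\|_0\le2\Lambda\kappa$.

Choose $t=\omega^{-C''}$ with a constant $C''$ so large that $2^Nd_{r,s}(M)<\Delta/2$ in the first case. The error of the proposed algorithm is then below $\Delta/2$ on positive instances of (F2), and above $\Delta$ on negative instances. \qed

\end{document}
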